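# Optimal Allocation of Evaluations among Trust Regions in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region methods for Bayesian optimization divide a budget of $N$ evaluations among local searches without knowing which region contains the global minimizer. Namura and Takemori (2026) bounded the simple regret of such an allocation for Matérn objectives with region-specific length scales. They assumed a parametric model of the optimization trajectories and distinct regional minima. We remove both assumptions and determine the cost of not knowing the region. Without gaps between regions, we characterize up to constants which regional regret guarantees can hold simultaneously. With gaps, we attain the minimax rate of the best region with no logarithmic factor, and the number of evaluations spent elsewhere is optimal up to a constant. Both results follow from a finite-budget bound that assigns an explicit cost to each region. We prove matching lower bounds for these costs. Attaining their sum for all objectives at once requires a budget factor of order $\log\log N$, which is both sufficient and necessary.

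## 1 Introduction

Bayesian optimization (BO) seeks the minimizer of a function from a limited number of noisy evaluations. A single stationary Gaussian process is a poor model when the objective varies slowly in one part of the domain and quickly in another. Methods such as TuRBO (Eriksson et al. 2019) therefore keep a separate model in each of $m$ trust regions. They must then decide how many evaluations each region receives.

Namura and Takemori (2026) treat this decision as best-arm identification (BAI). In their main theorem, sequential halving uses $O(\log N)$ evaluations to select a region, and the method then inherits that region's regret bound up to logarithmic factors. The theorem requires distinct regional minima. It also requires the expected regret of each local optimizer to be exactly a finite combination of known powers of time. This second condition makes the final value of a region predictable from its first evaluations, so the cost of finding a narrow basin never enters the bound.

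We ask what allocation can achieve under the kernel assumption alone. Our contributions are the following.

- We give an elimination algorithm whose budget requirement is a sum of explicit regional costs. It attains the rate of an oracle that knows the best region, with no factor of $\log N$ or $\log m$ (Theorem 1 and Corollary 2).
- We determine the trade-off between regions when no gap is assumed. The upper bound needs smoothness only in the region containing the minimizer (Theorem 3). This also corrects the dependence on the length scale in the earlier theorem (Section 5.2).
- We prove lower bounds for each objective and each region. They show that our algorithm spends the optimal order of evaluations outside the best region (Theorem 4 and Corollary 5).
- We show that the one remaining factor in Theorem 1, of order $\log\log N$, cannot be removed, even though all kernel parameters are known (Theorem 6).

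## 2 Related Works

### 2.1 Optimization of Smooth Functions

For a Matérn-$\nu$ kernel in dimension $D$, the minimax simple regret is $N^{-\nu/(2\nu+D)}$ up to logarithmic factors (Scarlett et al. 2017; Vakili et al. 2021). Singh (2021) states a lower bound with an extra logarithm, which would conflict with Corollary 2. That argument applies Fano's inequality with the divergences in the reverse direction. For inhomogeneous objectives, Dondjio and Karvonen (2026) give regional sample sizes that suffice to make expected improvement uniformly small.

Bounds in terms of near-optimal cells go back to Kleinberg et al. (2008) and Bubeck et al. (2011). Shekhar and Javidi (2020, 2022) use local polynomials in kernel bandits and prove instance-dependent bounds on cumulative regret. Three works are closest to our Theorems 1 and 4.

- Wang et al. (2018) obtain local minimax rates over Hölder classes, with constant success probability and regular level sets. For smoothness $\nu$, their budget loses a factor $\log^\omega N$ with $\omega>5+D/\nu$.
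- Zheng et al. (2026) obtain minimax rates, up to logarithmic factors, over Matérn classes with a covering condition.
- Zhao (2026) treats Lipschitz optimization at fixed confidence. The lower bound adds up over scales, and the upper bound matches it up to an additive iterated logarithm in the confidence term.

We study expected regret at a fixed budget. Our results cover every $\nu>0$ and impose no condition on level sets.

### 2.2 Fixed-Budget Best-Arm Identification

Successive rejects and sequential halving lose a factor logarithmic in the number of arms (Audibert et al. 2010; Karnin et al. 2013). Carpentier and Locatelli (2016) showed that such a loss is unavoidable, and Theorem 6 adapts their idea. Balagopalan et al. (2026) convert fixed-confidence algorithms to fixed-budget ones at logarithmic cost.

We avoid union bounds over cells by using tournaments of increasing precision. This device is due to Feige et al. (1994) and also underlies median elimination (Even-Dar et al. 2006). Our changes of measure follow Lai and Robbins (1985). Theorem 3 is an analogue, for trust regions and simple regret, of the Pareto frontier of Lattimore (2015).

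## 3 Preliminaries

The trust regions are nonempty compact sets $\Omega_1,\dots,\Omega_m\subset\Omega=[0,1]^D$. A query names a region and a point in it, so we treat the regions as disjoint copies. The objective is a tuple $f=(f_1,\dots,f_m)$, for example the restrictions of one function on $\Omega$. We write $f_*$ for its minimum and $\Delta_j=\min f_j-f_*$ for the gap of region $j$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\nu$ and $D$.

### 3.1 Matérn Kernels

Fix $\nu>0$. The Matérn kernel with length scale $\alpha$ is
$$\kappa_\alpha(x,x')=\int e^{i\omega\cdot(x-x')/\alpha}\varrho(\omega)\,d\omega,\qquad \varrho(\omega)\propto(2\nu+|\omega|^2)^{-\nu-D/2},\qquad \int\varrho=1 .$$
Let $\|\cdot\|_\alpha$ be the norm of its reproducing kernel Hilbert space. On a subset of $\mathbb R^D$, this is the least norm of an extension to $\mathbb R^D$. Since $\kappa_\alpha(x,x)=1$, we have $\sup|g|\le\|g\|_\alpha$. Given length scales $\alpha_1,\dots,\alpha_m$, let
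$$\mathcal F(B)=\{f:\ \|f_j\|_{\alpha_j}\le B\text{ for all }j\}.$$

### 3.2 Cells

Let $R>0$ be the noise scale. For each level $k\ge0$, put
$$\delta_k=B2^{-k},\qquad w_k=R^2/\delta_k^2 .$$
Let $h_{j,k}$ be the largest integer power of two not exceeding $\eta\alpha_j2^{-k/\nu}$. The constant $\eta=\eta(\nu,D)$ is fixed in Lemma A.1.

The *cells* $\mathcal Q_{j,k}$ are the closed dyadic cubes of side $h_{j,k}$ that meet $\Omega_j$, each intersected with $\Omega_j$. Let $\mathcal Q_k$ collect the cells of all regions. A cell is covered by its children at the next level, and it has at most $b=2^{D(1+1/\nu)}$ children.

The *start-up cost* is
$$N_0=\sum_jN_{0,j},\qquad N_{0,j}=\sum_{k:\,\delta_k>R}|\mathcal Q_{j,k}| .$$
It does not depend on $N$ or $f$, and it vanishes when $B\le R$.

## 4 Proposed Method

### 4.1 Local Value Prediction

For a cell $Q$, take a basis of the polynomials of degree at most $\lfloor\nu\rfloor$ restricted to $Q$. Choose interpolation nodes in $Q$ that maximize the absolute determinant of the evaluation matrix. An *$s$-fit* evaluates each node $s$ times and interpolates the averages. Its *predicted value* is the minimum of the fitted polynomial over $Q$. Every fit uses fresh evaluations.

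A *tournament* on a set of cells proceeds in rounds $i=1,2,\dots$ until one cell remains. In round $i$, the survivors are paired, with at most one bye. Each paired cell receives an $si^4$-fit, and the cell with the lower predicted value advances.

The routine $\mathrm{Select}(A,s)$ runs a tournament on the cells of $A$ within each region, followed by a tournament on the regional winners. It then makes an $s$-fit of the final winner $\hat Q$. It returns $\hat Q$, a minimizer $x$ of this fit, and the predicted value $\theta$.

### 4.2 Allocation by Elimination

Algorithm 1 refines the surviving cells of all regions together. The confidence required at a level depends on how many further levels the budget will allow, which is unknown in advance. The algorithm therefore reserves a share $p_t$ of the budget for the $t$-th unit of confidence, and uses that unit at every level until its share runs out. The constants $a$ and $C_1$ are fixed in the Appendix.

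**Algorithm 1.** Input: a budget $N$ and weights $p_1\ge p_2\ge\dots\ge0$ with $\sum_tp_t\le1$.

Set $n=N/C_1$ and $A_0=\mathcal Q_0$, and let $x_{-1}$ be any point. If $n<N_0$, return $x_{-1}$. Otherwise, for $k=0,1,\dots$:

1. Compute $L_k=\sum_{i\le k}|A_i|w_i$ and $t_k=\#\{t:L_k\le p_tn\}$. If $t_k=0$, return $x_{k-1}$.
2. Set $s_k=\lceil at_kw_k\rceil$ and $(\hat Q_k,x_k,\theta_k)=\mathrm{Select}(A_k,s_k)$.
3. Make an $s_k$-fit of every cell in $A_k$. Keep $\hat Q_k$ and all cells with predicted value at most $\theta_k+2\delta_k$.
4. Let $A_{k+1}$ consist of the children of the kept cells.

The *default weights* are
$$p_t=\frac1{2t(t+1)}+\frac1{2t\Lambda}\quad(t\le T),\qquad p_t=0\quad(t>T),$$
where $T=\max\{1,1+\lfloor\log_2(B\sqrt N/R)\rfloor\}$ and $\Lambda=\sum_{t\le T}1/t$. For fixed $B/R$, we have $\Lambda\sim\log\log N$.

### 4.3 Allocation by Regional Weights

Eliminating a very rough region is expensive. Algorithm 2 limits the share of each region instead. The constant $C_2$ is fixed in the Appendix.

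**Algorithm 2.** Input: a budget $N$ and weights $\pi_j\ge0$ with $\sum_j\pi_j\le1$.

1. For each $j$, run Algorithm 1 on $\Omega_j$ alone, with default weights and budget $\lfloor\pi_jN/2\rfloor$. Call its output $y_j$.
2. For $i\ge0$, let $J_i=\{j:2^i\le\pi_jN/C_2<2^{i+1}\}$.
3. Visit the nonempty sets $J_i$ in increasing order of $i$. Apply $\mathrm{Select}$ with $s=2^i$ to the points $\{y_j:j\in J_i\}$ and the previous winner, if any, treating each point as a cell.
4. Return the last winner, or any point if there is none.

## 5 Theoretical Analysis

This section states the results. All proofs are in the Appendix.

### 5.1 Objective and Evaluation Metric

An algorithm makes at most $N$ queries and recommends a point $\hat x$. Its expected simple regret is $\mathcal R_N(f)=\mathbb E_f[f(\hat x)-f_*]$. We write $N(V)$ for the number of queries in a set $V$.

Call $Q\in\mathcal Q_k$ *near-optimal* if $\min_Qf\le f_*+4\delta_k$. Let $M_{j,k}(f)$ count these cells in region $j$, and put $M_k=\sum_jM_{j,k}$. Define
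$$W_k=\sum_{i\le k}M_iw_i,\qquad H_{j,K}=\sum_{k\le K}(K-k+1)M_{j,k}w_k,\qquad H_K=\sum_jH_{j,K}=\sum_{k\le K}W_k .$$
We will show that $H_{j,K}(f)$ is the cost of region $j$ at accuracy $\delta_K$.

If $\Omega_j$ lies in a cube of side $\ell_j$, we also define
$$n_j(\epsilon)=\frac{R^2}{\epsilon^2}\Big(1+\frac{\ell_j^D}{\alpha_j^D}\Big(\frac B\epsilon\Big)^{D/\nu}\Big),\qquad 
\epsilon_j(n)=B^{\frac D{2\nu+D}}\Big(\frac{R^2\ell_j^D}{\alpha_j^D\,n}\Big)^{\frac\nu{2\nu+D}}+\frac R{\sqrt n}.$$
These functions are inverse up to constants: $n_j(\epsilon_j(n))\le2n$ and $\epsilon_j(n_j(\epsilon))\le2\epsilon$.

### 5.2 Known Results on Simple Regret Bounds

Let $j_*$ be the best region and let $\alpha\le\min_j\alpha_j$ be a global length scale. Put $U_N=\sqrt{\gamma_N/N}\,(\|f\|_\alpha+R)$, where $\gamma_N$ is the maximal information gain of $\kappa_\alpha$ on $\Omega$. Under the assumptions described in Section 1, Namura and Takemori state
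$$\mathcal R_N(f)=\widetilde O\big((\alpha/\alpha_{j_*})^{D/2}\,U_{N-O(\log N)}\big).$$

The factor $(\alpha/\alpha_{j_*})^{D/2}$ comes from their norm comparison $\|f_j\|_{\alpha_j}\lesssim(\alpha/\alpha_j)^{D/2}\|f\|_\alpha$, whose constant is independent of the length scales. This comparison is false. Their hypotheses allow every $\alpha_j\ge\alpha$, because the Matérn spaces coincide as sets. As $\alpha_j\to\infty$, the right side tends to zero, while the left side stays at least $\sup|f_j|$.

Without this step, their argument gives the local bound of region $j_*$, which is $\widetilde O(N^{-\nu/(2\nu+D)})$. Their finite-budget version replaces $N$ by $N/(2\lceil\log_2m\rceil)$ and adds a misidentification term. We sharpen these bounds. Theorem 3 shows that, at a fixed local norm, the correct exponent of the length scale is $D\nu/(2\nu+D)$.

### 5.3 Assumptions

The noise is i.i.d., centered and $R$-subgaussian. In the lower bounds it is $\mathcal N(0,R^2)$. The parameters $\nu,\alpha_j,B,R$ are known, as they are to the phased elimination subroutine of Namura and Takemori. We assume nothing about trajectories, and we assume gaps only where stated.

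### 5.4 Main Theoretical Results

**Theorem 1 (finite-budget bound).** Let $f\in\mathcal F(B)$ and $K\ge0$. Algorithm 1 has $\mathcal R_N(f)\le C\delta_K$ whenever
$$N\ge CN_0\qquad\text{and}\qquad p_{K-k+1}N\ge CW_k(f)\quad\text{for all }0\le k\le K. \tag{1}$$
With the default weights, (1) holds whenever
$$N\ge C'\Big(N_0+\Lambda\sum_jH_{j,K}(f)\Big),$$
where $C'$ depends only on $\nu$ and $D$.

The next corollary is the direct counterpart of the main theorem of Namura and Takemori.

**Corollary 2 (oracle rate).** Run Algorithm 1 with the default weights on $f\in\mathcal F(B)$.

(a) For $0<\epsilon\le B$, put $\bar\Delta_j=\max\{\Delta_j,\epsilon\}$ and $\lambda_j=1+\log_2(\bar\Delta_j/\epsilon)$. Then $\mathcal R_N(f)\le C\epsilon$ whenever
$$N\ge C\Big(N_0+\sum_jn_j(\bar\Delta_j)\,\lambda_j\min\{\lambda_j,\Lambda\}\Big).$$

(b) If the best region $j_*$ is unique, then
$$\mathcal R_N(f)\le C\epsilon_{j_*}(N)\qquad\text{whenever}\qquad N\ge C\Big(N_0+T\Lambda\sum_{j\ne j_*}n_j(\Delta_j)\Big).$$

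The rate in (b) contains no logarithm and does not depend on $m$ or on the other regions. The budget at which it starts to hold grows when another region is rough or nearly optimal. The next theorem describes what can be guaranteed regardless of the other regions.

**Theorem 3 (gap-free frontier).**

(a) Let $f$ be bounded and measurable. Suppose it attains its minimum in a region $j$ with $\|f_j\|_{\alpha_j}\le B$ and $\pi_jN\ge C(1+N_{0,j})$. Then Algorithm 2 has
$$\mathcal R_N(f)\le C\epsilon_j(\pi_jN).$$

(b) Let each $\Omega_j$ be a cube of side $\ell_j$. Suppose that, for every $j$, an algorithm has regret at most $\rho_j>0$ on all $f\in\mathcal F(B)$ with $\Delta_j=0$. Let $J=\{j:\rho_j\le cB\min\{1,(\ell_j/\alpha_j)^\nu\}\}$. Then there are weights with $\sum_{j\in J}\pi_j\le1$ such that
$$\rho_j\ge c\,\epsilon_j(\pi_jN)\qquad\text{for all }j\in J.$$

Taking $m=1$ shows that $\epsilon_j(N)$ is the minimax rate for large $N$ when the region is known. If cubes tile $\Omega$, the choice $\pi_j=\ell_j^D$ multiplies the leading term of the global minimax rate by
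$$(\alpha/\alpha_{j_*})^{D\nu/(2\nu+D)}.$$
This gain needs no gap and no smoothness outside $\Omega_{j_*}$. Part (b) also shows that, without gaps, some region must lose a factor of order $m$ in budget relative to the oracle.

### 5.5 Optimality of the Regional Costs

**Theorem 4 (lower bound for each objective and region).** There is an integer $k_0=k_0(\nu,D)\ge1$ with the following property. For every $f\in\mathcal F(2^{-k_0}B)$ and $K\ge k_0$, there is a finite family $\mathcal G\subset\mathcal F(B)$, each member of which differs from $f$ in one region only, such that the following hold.

(a) Any algorithm with regret at most $\delta_K/2$ on $\mathcal G$ satisfies, for every $j$,
$$\mathbb E_fN(\Omega_j)\ge cH_{j,K}(f)-w_K\mathbf 1\{\mathbb P_f(\hat x\in\Omega_j)>1/2\}.$$
In particular, $N\ge cH_K(f)-w_K$.

(b) Every $g\in\mathcal G$ has $H_K(g)\le CH_K(f)$. If $N\ge C(N_0+H_K(f))$, then Algorithm 1 with one suitable choice of weights has regret at most $\delta_K/2$ on all of $\mathcal G\cup\{f\}$.

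Thus $H_K(f)$ is the local minimax budget, up to constants and the additive terms $N_0$ and $w_K$. The regional form of the bound also determines the cost of identification.

**Corollary 5 (evaluations outside the best region).** Fix $f\in\mathcal F(2^{-k_0}B)$ with a unique best region $j_*$. Put
$$N_{\rm out}=\sum_{j\ne j_*}N(\Omega_j),\qquad G(f)=\sum_{j\ne j_*}\sum_{k\ge0}M_{j,k}(f)w_k<\infty .$$
Algorithm 1 with the default weights satisfies $\limsup_N\mathbb E_fN_{\rm out}/\log N\le CG(f)$. Conversely, any sequence of algorithms with $\sup_{\mathcal F(B)}\mathcal R_N=O(N^{-\zeta})$ for some $\zeta>0$ satisfies $\liminf_N\mathbb E_fN_{\rm out}/\log N\ge c\zeta G(f)$.

The weights in Theorem 4(b) depend on $f$, whereas the default weights cost a factor $\Lambda$. This factor is necessary, even if the regret may exceed its target by any fixed power of $\log N$.

**Theorem 6 (necessity of $\log\log N$).** Fix the regions and all parameters, and let $\Omega_1$ be a cube. There is $c'>0$, depending on these data, such that the following holds for all large $N$. Suppose $\lambda\ge1$ and an algorithm satisfies
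$$\mathcal R_N(f)\le2^{\sqrt{\log N}}\delta_K\quad\text{for all }f\in\mathcal F(B)\text{ and }K\ge0\text{ with }\lambda H_K(f)\le N .$$
Then $\lambda\ge c'\log\log N$.

## 6 Conclusions

We determined the cost of allocating evaluations among trust regions without a trajectory model. When the regions are separated, the oracle rate is attainable, and the evaluations spent elsewhere have optimal order $G(f)\log N$. When they are not, the attainable guarantees are those obtained by dividing the budget according to weights. For an individual objective, the required budget is the sum of the regional costs $H_{j,K}(f)$. A single algorithm attains this sum within a factor of order $\log\log N$, and that order is optimal.

## References

- Audibert, J.-Y.; Bubeck, S.; Munos, R. 2010. Best arm identification in multi-armed bandits. *COLT*.
- Balagopalan, K.; et al. 2026. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
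- Bubeck, S.; Munos, R.; Stoltz, G.; Szepesvári, C. 2011. X-armed bandits. *JMLR* 12.
- Carpentier, A.; Locatelli, A. 2016. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Dondjio, O.; Karvonen, T. 2026. Bayesian optimization for inhomogeneous functions via locally adaptive kernels. arXiv:2611.30653.
- Eriksson, D.; et al. 2019. Scalable global optimization via local Bayesian optimization. *NeurIPS*.
- Even-Dar, E.; Mannor, S.; Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Feige, U.; Raghavan, P.; Peleg, D.; Upfal, E. 1994. Computing with noisy information. *SIAM J. Comput.* 23.
- Karnin, Z.; Koren, T.; Somekh, O. 2013. Almost optimal exploration in multi-armed bandits. *ICML*.
- Kleinberg, R.; Slivkins, A.; Upfal, E. 2008. Multi-armed bandits in metric spaces. *STOC*.
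- Lai, T. L.; Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Lattimore, T. 2015. The Pareto regret frontier for bandits. *NeurIPS*.
- Namura, N.; Takemori, S. 2026. Trajectory-aware best-arm identification for local search allocation in Bayesian optimization and beyond. arXiv:2605.31050.
- Scarlett, J.; Bogunovic, I.; Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Shekhar, S.; Javidi, T. 2020. Multi-scale zero-order optimization of smooth functions in an RKHS. arXiv:2005.04832.
- Shekhar, S.; Javidi, T. 2022. Instance-dependent regret analysis of kernelized bandits. arXiv:2203.06297.
- Singh, S. 2021. Continuum-armed bandits: A function space perspective. *AISTATS*.
- Vakili, S.; et al. 2021. Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Wang, Y.; Balakrishnan, S.; Singh, A. 2018. Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586.
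- Zhao, R. 2026. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
- Zheng, Y.; Wang, H.; Wang, W.; Ng, S. H. 2026. Simultaneous near-optimal region identification in continuous simulation optimization: Minimax complexity and adaptive sampling. arXiv:2611.13489.

## Appendix A: Detailed Proofs

### A.1 Auxiliary Results

Write $I_Qf$ for the interpolant of the exact values of $f$ at the nodes of $Q$. Let $d$ be the dimension of the space of polynomials of degree at most $q=\lfloor\nu\rfloor$. Each Lagrange basis function is a ratio of determinants whose denominator is maximal in absolute value. It is therefore bounded by one on $Q$.

Fix a smooth function $\phi$, compactly supported in $(-1,1)^D$, with $0\le\phi\le1=\phi(0)$.

**Lemma A.1.**

(a) For sufficiently small $\eta=\eta(\nu,D)$, we have $\sup_Q|I_Qf-f|\le\delta_k/2$ for all $f\in\mathcal F(B)$ and $Q\in\mathcal Q_k$.

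(b) If $0<r\le\alpha$, then $\|\phi((\cdot-z)/r)\|_\alpha\le C(\alpha/r)^\nu$.

*Proof.* By rescaling, it suffices to derive the estimates for length scale one. A function in the space on $\mathbb R^D$ has the form
$$g(x)=\int e^{i\omega\cdot x}u(\omega)\varrho(\omega)\,d\omega,\qquad\|g\|_1^2=\int|u|^2\varrho .$$

(a) Consider a cube of side $h$ centered at $x_0$. Replace $e^{i\omega\cdot(x-x_0)}$ by its Taylor polynomial of degree $q$ when $|\omega|\le1/h$, and by zero otherwise. Taking real parts gives a polynomial $P$. By Cauchy–Schwarz, on the cube,
$$|g-P|^2\le C\|g\|_1^2\int\min\{1,|h\omega|^{2q+2}\}\,|\omega|^{-2\nu-D}d\omega\le C\|g\|_1^2h^{2\nu}.$$
The integral converges because $q+1>\nu>0$. Since $I_QP=P$ on $Q$, undoing the rescaling gives
$$\sup_Q|I_Qf-f|\le(1+d)CB(h_{j,k}/\alpha_j)^\nu\le C\eta^\nu\delta_k .$$
Choose $\eta$ so that $C\eta^\nu\le1/2$.

(b) For $r\le1$, the squared norm is
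$$Cr^D\int|\hat\phi(\xi)|^2(2\nu+|\xi|^2/r^2)^{\nu+D/2}d\xi\le Cr^{-2\nu}.\qquad\square$$

We use the norm $\|X\|_{\psi_2}=\inf\{u>0:\mathbb Ee^{X^2/u^2}\le2\}$. If $\|X\|_{\psi_2}\le u$, then $\mathbb EX^2\le u^2$ and $\mathbb P(|X|>y)\le2e^{-y^2/u^2}$.

The *error* of an $s$-fit is its supremum distance from $I_Qf$ on $Q$. It is at most the sum of the absolute values of $d$ or fewer noise averages. Conditionally on the past, its $\psi_2$ norm is therefore at most $CR/\sqrt s$.

**Lemma A.2.** Let $\mu=\min_{Q\in A}\inf_Qf$ and $\beta=\max_{Q\in A}\sup_Q|I_Qf-f|$. The output of $\mathrm{Select}(A,s)$ satisfies
$$f(x)\le\mu+2\beta+Y,\qquad|\theta-\mu|\le\beta+Y$$
for some $Y\ge0$ with $\|Y\|_{\psi_2}\le CR/\sqrt s$. The routine uses at most $Cs|A|$ evaluations. The number made outside any given region is at most $Cs$ times the number of cells of $A$ outside that region.

*Proof.* A tournament on $u$ cells has at most $2u/2^{i-1}$ survivors in round $i$, so it costs at most $Csu$. This proves the total count. If $m'\ge2$ regions take part, the last tournament and the final fit cost at most $Csm'\le2Cs(m'-1)$. This proves the count outside a given region, and the case $m'=1$ is immediate.

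Put $v(Q)=\min_QI_Qf$ and $v_*=\min_Av$, so that $|v_*-\mu|\le\beta$. At the start of round $i$ of a tournament, fix a survivor with the smallest $v$. Either it advances, or it loses to a cell whose value of $v$ is larger by at most the sum of their two fit errors. This pair is determined before the round's evaluations. Hence the smallest surviving $v$ increases by a variable of $\psi_2$ norm at most $CR/(i^2\sqrt s)$.

Sum these increments over the tournament of a region attaining $v_*$ and over the last tournament. We obtain $v_*\le v(\hat Q)\le v_*+Y'$ with $\|Y'\|_{\psi_2}\le CR/\sqrt s$. If $Z$ is the error of the final fit, then $|\theta-v(\hat Q)|\le Z$ and $I_{\hat Q}f(x)\le v(\hat Q)+2Z$. Take $Y=Y'+2Z$. $\square$

Now run Algorithm 1 on $f\in\mathcal F(B)$. Fix cells $Q_k^*\in\mathcal Q_k$ that contain a common global minimizer, each a child of the previous one.

A level is *executed* if its step 2 is reached. Let $Y_k$ be the variable of Lemma A.2 at level $k$, and set $Y_k=0$ if that level is not executed. Call a fit in step 3 *accurate* if its error is at most $\delta_k/2$. An executed level is *bad* if at least one of the following occurs:

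- $Y_k>\delta_k/2$;
- $Q_k^*\in A_k$ and its fit is inaccurate;
- more than $|A_k|/(8b)$ fits are inaccurate.

**Lemma A.3.** For sufficiently large $a=a(\nu,D)$, an executed level $k$ is bad with probability at most $16^{-t_k}$, conditionally on the earlier levels. If it is not bad and $Q_k^*\in A_k$, then $Q_{k+1}^*\in A_{k+1}$, every kept cell with an accurate fit is near-optimal, and
$$|A_{k+1}|\le bM_k+|A_k|/8. \tag{2}$$

*Proof.* We have $R/\sqrt{s_k}\le\delta_k/\sqrt{at_k}$. Thus the event $Y_k>\delta_k/2$ has probability at most $2e^{-cat_k}$, and so does the inaccuracy of any given fit. By Markov's inequality, the level is bad with probability at most $2(2+8b)e^{-cat_k}$. Choose $a$ so that this is at most $16^{-t_k}$ for every $t_k\ge1$.

For the second claim, Lemmas A.1 and A.2 give $|\theta_k-f_*|\le\delta_k$ and $f(x_k)\le f_*+3\delta_k/2$. In particular, $\hat Q_k$ is near-optimal. An accurate fit of $Q$ predicts $\min_Qf$ within $\delta_k$. So $Q_k^*$ has predicted value at most $f_*+\delta_k\le\theta_k+2\delta_k$ and is kept. An accurately fitted cell that passes the test has $\min_Qf\le\theta_k+3\delta_k\le f_*+4\delta_k$. At most $M_k+|A_k|/(8b)$ cells are therefore kept, which gives (2). $\square$

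### A.2 Proof of the Upper Bounds

**Proof of Theorem 1.**

*Budget.* Level $k$ uses at most $C|A_k|(1+at_kw_k)$ evaluations. Summing over executed levels,
$$\sum_kt_k|A_k|w_k=\sum_t\ \sum_{k:\,L_k\le p_tn}|A_k|w_k\le\sum_tp_tn\le n .$$
Since $w_k\ge1$ when $\delta_k\le R$, we also have $\sum_k|A_k|\le N_0+n\le2n$. The total is at most $C(2+a)n$, and we set $C_1=C(2+a)$. The budget is then respected for every objective and every noise realization.

*Confidence levels.* Assume (1) with a constant of at least $10bC_1$. Let $\sigma$ be the minimum of $K$ and the first bad level. We claim that for every $k\le\sigma$, level $k$ is executed, $Q_k^*\in A_k$, and $t_k\ge K-k+1$.

Suppose the claim holds below $k$. Then $Q_k^*\in A_k$, by Lemma A.3 if $k\ge1$ and trivially if $k=0$. For $i<k$, inequality (2) gives
$$|A_{i+1}|w_{i+1}\le4bM_iw_i+\tfrac12|A_i|w_i .$$
Also $|A_0|=M_0$, because $|f|\le B$. Summing yields $L_k\le(1+4b)W_k+L_k/2$. Hence $L_k\le10bW_k\le p_{K-k+1}n$. The weights are nonincreasing, so $t_k\ge K-k+1$, which proves the claim.

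Lemma A.3 now gives $\mathbb P(\sigma=k)\le16^{-(K-k+1)}$ for $k<K$. Thus $\mathbb P(\sigma\le k)\le16^{-(K-k)}$.

*Regret.* The algorithm always keeps $\hat Q_{k-1}$, so some cell of $A_k$ contains $x_{k-1}$. By Lemma A.2, every executed level $k\ge1$ satisfies $f(x_k)\le f(x_{k-1})+\delta_k+Y_k$. Since $Q_\sigma^*\in A_\sigma$, we also have $f(x_\sigma)\le f_*+\delta_\sigma+Y_\sigma$. Therefore
$$f(\hat x)-f_*\le\sum_{k\ge0}(\delta_k+Y_k)\mathbf 1\{\sigma\le k\}.$$
Since $\mathbb E(\delta_k+Y_k)^2\le C\delta_k^2$, Cauchy–Schwarz gives
$$\mathcal R_N(f)\le C\sum_{k<K}\delta_k4^{-(K-k)}+C\sum_{k\ge K}\delta_k\le C\delta_K .$$

*Default weights.* The stated budget implies $N\ge w_K$, and hence $K+1\le T$. Since $W_k$ is increasing, $(K-k+1)W_k\le H_K$. Together with $p_t\ge1/(2t\Lambda)$, this gives (1). $\square$

**Proof of Corollary 2.**

(a) Choose $K\ge0$ with $\epsilon\le\delta_K<2\epsilon$. The term of a best region in the hypothesis gives $N\ge w_K$, so $K+1\le T$.

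We have $|\mathcal Q_{j,k}|\le(\ell_j/h_{j,k}+2)^D$, and hence $M_{j,k}w_k\le Cn_j(\delta_k)$. Moreover, $M_{j,k}=0$ when $4\delta_k<\Delta_j$. Fix $k\le K$ and put $t=K-k+1$, so that $\delta_k\ge2^{t-\lambda_j}\bar\Delta_j$. Summing geometric series gives
$$W_k\le C\sum_jn_j(\max\{\delta_k,\bar\Delta_j\})\le C\sum_j4^{-(t-\lambda_j)_+}n_j(\bar\Delta_j).$$
The default weights satisfy $1/p_t\le4t\min\{t,\Lambda\}$, and $t\le\lambda_j(1+(t-\lambda_j)_+)$. Thus
$$W_k/p_t\le C\sum_jn_j(\bar\Delta_j)\lambda_j\min\{\lambda_j,\Lambda\},$$
and Theorem 1 applies.

(b) Take $\epsilon=C''\epsilon_{j_*}(N)$ for a large constant $C''$. If $\epsilon>B$, the claim follows from $\mathcal R_N\le2B$. Otherwise $\lambda_{j_*}=1$ and $n_{j_*}(\epsilon)\le2N/(C'')^2$. Since $\epsilon\ge R/\sqrt N$ and $\bar\Delta_j\le2B$, every $\lambda_j$ is at most $3T$. Part (a) now applies. $\square$

**Proof of Theorem 3(a).** Step 1 uses at most $N/2$ evaluations. By Lemma A.2, step 3 uses at most $C\sum_i|J_i|2^i\le CN/C_2$, which is at most $N/2$ for large $C_2$.

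Corollary 2(b), applied to $\Omega_j$ alone, gives $\mathbb Ef(y_j)-f_*\le C\epsilon_j(\pi_jN)$. By the hypothesis on $\pi_jN$, the index $j$ belongs to some $J_i$. One-point cells have $\beta=0$, and each winner enters the next call of Select. Lemma A.2 therefore gives
$$\mathbb Ef(\hat x)\le\mathbb Ef(y_j)+C\sum_{i'\ge i}R2^{-i'/2}\le\mathbb Ef(y_j)+\frac{CR}{\sqrt{\pi_jN}}.\qquad\square$$

### A.3 Proof of the Lower Bounds

All the lower bounds use one construction. It hides a new minimum near a given point, and it sharpens that minimum so that the new objective is not much harder than the old one. Put $r_{j,k}=\alpha_j2^{-(k-k_0)/\nu}$, where $k_0$ is fixed in the following proof.

**Lemma A.4.** Let $f\in\mathcal F(B/2)$ and $k_0\le k\le K$. Let $z\in\Omega_j$ satisfy $f(z)\le f_*+4\delta_k$, and put $V=\{x\in\Omega_j:\|x-z\|_\infty<2r_{j,k}\}$. There is $g\in\mathcal F(B)$, equal to $f$ outside $V$ and minimized in $V$, such that
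$$M_l(g)\le CM_l(f)\quad(l<k),\qquad M_l(g)\le C2^{K-l}\quad(k\le l\le K). \tag{3}$$
Moreover, any algorithm with $\mathbb P_f(\hat x\in V)\le1/2$ and $\mathcal R_N(g)\le\rho$ satisfies
$$\mathbb E_fN(V)\ge\frac{w_k}{361}\log\frac{\delta_k}\rho. \tag{4}$$

*Proof.*

*Construction.* We change only $f_j$. Write $r=r_{j,k}$ and $g_0=f_j-9\delta_k\phi((\cdot-z)/r)$. Let $z'$ minimize $g_0$ on $\Omega_j$. Then $g_0(z')\le f_*-5\delta_k$, so $\|z'-z\|_\infty<r$.

For $k\le l\le K$, put $\tilde r_l=r_{j,l}2^{(K-l)/D}$, and let $I=\{l:\tilde r_l\le r\}$. Define
$$g_j=g_0-\sum_{l\in I}5\delta_l\,\phi\big((\cdot-z')/\tilde r_l\big).$$
Then $g=f$ outside $V$, and $|g-f|\le19\delta_k$. Every subtracted term is largest at $z'$. Hence $z'$ minimizes $g$, and $g_*\le f_*-5\delta_k$.

All radii used are at most $\alpha_j$, and $\delta_l(\alpha_j/r_{j,l})^\nu=B2^{-k_0}$. Lemma A.1(b) gives
$$\|g_j-f_j\|_{\alpha_j}\le CB2^{-k_0}\Big(9+5\sum_{i\ge0}2^{-i\nu/D}\Big).$$
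Fix $k_0=k_0(\nu,D)\ge1$ so that this is at most $B/2$. Then $g\in\mathcal F(B)$, and $r_{j,l}\le Ch_{j,l}$ for all $l$.

*Proof of (3).* Let $l<k$. A near-optimal cell of $g$ that misses $V$ is near-optimal for $f$. At most $C$ cells of level $l$ meet $V$, and $M_l(f)\ge1$. This proves the first bound.

Now let $k\le l\le K$. In the other regions, $g\ge g_*+5\delta_k$, so they contain no near-optimal cell. In $\Omega_j$ there are two cases.

- If $l\in I$, then $g(x)\ge g_*+5\delta_l$ whenever $\|x-z'\|_\infty\ge\tilde r_l$.
- If $l\notin I$, then $r<\tilde r_l$, and $g(x)-g_*\ge g_0(x)-g_0(z')\ge5\delta_k$ whenever $\|x-z\|_\infty\ge r$.

In both cases, $\{g\le g_*+4\delta_l\}$ lies in a cube of side $2\tilde r_l$. This cube meets at most $(2\tilde r_l/h_{j,l}+2)^D\le C2^{K-l}$ cells.

*Proof of (4).* By the chain rule for Gaussian observations,
$$\mathrm{KL}(\mathbb P_f\|\mathbb P_g)\le\frac{361}{2w_k}\mathbb E_fN(V).$$
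The event $E=\{\hat x\notin V\}$ has $\mathbb P_f(E)\ge1/2$ and $\mathbb P_g(E)\le\rho/(5\delta_k)$. Data processing gives
$$\mathrm{KL}(\mathbb P_f\|\mathbb P_g)\ge\mathbb P_f(E)\log\frac1{\mathbb P_g(E)}-\log2\ge\frac12\log\frac{\delta_k}\rho.\qquad\square$$

**Proof of Theorem 3(b).** Take $f=0$. For $j\in J$, choose $k$ with $2\rho_j\le\delta_k<4\rho_j$. If the constant defining $J$ is small enough, then $k\ge k_0$ and $r_{j,k}\le\ell_j/8$.

The cube $\Omega_j$ contains $\lfloor\ell_j/(4r_{j,k})\rfloor^D\ge2$ disjoint open cubes $V$ of side $4r_{j,k}$. All but at most one satisfy $\mathbb P_0(\hat x\in V)\le1/2$. Apply Lemma A.4 with $K=k$ to each of these. Each alternative is minimized in $\Omega_j$, so its regret is at most $\rho_j$. Then (4) gives
$$\mathbb E_0N(\Omega_j)\ge c(\ell_j/r_{j,k})^Dw_k\ge cn_j(\rho_j).$$
Set $\pi_j=\mathbb E_0N(\Omega_j)/N$. These weights sum to at most one, and $\epsilon_j(\pi_jN)\le C\rho_j$. $\square$

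**Proof of Theorem 4.** For each near-optimal cell $Q$ at a level $k\in[k_0,K]$, let $z_Q$ minimize $f$ on $Q$. Let $V_Q$ and $g_Q$ be given by Lemma A.4, and put $\mathcal G=\{g_Q\}$.

(a) Fix $j$ and write $\omega_k=(K-k+1)w_k$, so that $\omega_{k-1}\le\omega_k/2$. Go through these cells of region $j$ from level $K$ down to level $k_0$. Mark $Q$ if $V_Q$ is disjoint from the sets of all previously marked cells.

Assign each cell $Q$ of level $k$ to a marked cell $Q'$ of level $k'\ge k$ with $V_Q\cap V_{Q'}\ne\emptyset$. Then $\|z_Q-z_{Q'}\|_\infty<4r_{j,k}$. A marked cell therefore receives at most $C$ cells from each level $k\le k'$. Hence
$$\sum_{k=k_0}^KM_{j,k}\omega_k\le C\sum_{Q'\text{ marked}}\omega_{\mathrm{level}(Q')}. \tag{5}$$

Since $|f|\le\delta_{k_0}$, every cell of level $k_0$ is near-optimal. Thus $M_{j,k}\le M_{j,k_0}$ for $k<k_0$, and the left side of (5) is at least $H_{j,K}/2$.

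The sets $V_{Q'}$ of marked cells are disjoint. At most one has $\mathbb P_f(\hat x\in V_{Q'})>1/2$, and none does if $\mathbb P_f(\hat x\in\Omega_j)\le1/2$. For each of the others, (4) with $\rho=\delta_K/2$ gives
$$\mathbb E_fN(V_{Q'})\ge\frac{\log2}{361}\,\omega_{\mathrm{level}(Q')}.$$
The exceptional cell has weight at most $\omega_K=w_K$. Summing and using (5) proves the regional bound. Summing over $j$ proves the bound on $N$.

(b) Put $\bar W_k=W_k(f)+2^{k-K}w_K$. By (3), $W_k(g)\le C\bar W_k$ for all $g\in\mathcal G\cup\{f\}$ and $k\le K$. Since $w_K\le H_K(f)$, we have $\sum_{k\le K}\bar W_k\le3H_K(f)$. This proves the first claim.

Choose a constant $k'$ such that the bound $C\delta_{K+k'}$ of Theorem 1 is at most $\delta_K/2$. Take $p_t$ proportional to $\bar W_{(K+1-t)_+}$ for $1\le t\le K+k'+1$, and zero afterwards. These weights are nonincreasing, and their normalizing constant is at most $CH_K(f)$.

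The parent of a near-optimal cell is near-optimal, so $W_{k+1}(g)\le(1+4b)W_k(g)$. Therefore
$$W_{K+k'+1-t}(g)\le C\bar W_{(K+1-t)_+}\le Cp_tH_K(f).$$
Condition (1) thus holds at level $K+k'$ for every $g\in\mathcal G\cup\{f\}$. $\square$

**Proof of Corollary 5.** We may assume $m\ge2$. Let $\bar k$ be the first level with $4\delta_{\bar k}<\min_{j\ne j_*}\Delta_j$.

*Upper bound.* For $k\le\bar k$, the quantity $L_k$ has a deterministic bound independent of $N$, while $p_Tn\to\infty$. Hence $t_k=T$ at these levels for large $N$. By the tail bounds in the proof of Lemma A.3, with probability $1-O(16^{-T})=1-O(N^{-2})$, all their fits in step 3 are accurate and all have $Y_k\le\delta_k/2$.

On this event, only near-optimal cells are kept at these levels. A region $j\ne j_*$ then has $M_{j,0}$ active cells at level zero, at most $bM_{j,k-1}$ at each level $1\le k\le\bar k$, and none afterwards. Lemma A.2 gives $N_{\rm out}\le CTG(f)+O(1)$. The complementary event contributes $O(1/N)$ to the expectation.

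*Lower bound.* Let $K$ be the largest level with $\delta_K/2\ge C_3N^{-\zeta}$, where $C_3N^{-\zeta}$ bounds the regret on $\mathcal F(B)$. Then $K\sim\zeta\log_2N$. For $j\ne j_*$, we have $\mathbb P_f(\hat x\in\Omega_j)\le\mathcal R_N(f)/\Delta_j\to0$. Theorem 4(a) gives, for large $N$,
$$\mathbb E_fN_{\rm out}\ge c\sum_{j\ne j_*}H_{j,K}(f)\ge c(K-\bar k)G(f).\qquad\square$$

**Proof of Theorem 6.** In this proof, constants may depend on all the fixed data, and $N$ is large. We may assume $\lambda\le\log\log N$.

*The base objective.* Put $\tau=2+D/\nu$. Let $k_1$ be the largest integer with $2^{\tau k_1}\le N/\log^3N$, and let $k_2=k_1+\lceil4\log_2\log N\rceil$. Let $\xi$ be the first coordinate on $\Omega_1$, rescaled to $[0,1]$.

Set $f_1=\delta_{k_1}\xi$. On the other regions, let $f$ be a fixed positive constant whose norms are at most $B/2$. Then $f\in\mathcal F(B/2)$ and $f_*=0$. Define
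$$u_k=2^{\tau k}\min\{1,2^{k_1-k}\},\qquad\text{so that}\qquad2\le u_{k+1}/u_k\le2^\tau .$$

At level $k$, the near-optimal cells of $\Omega_1$ are those meeting $\{\xi\le4\cdot2^{k_1-k}\}$. For $k_1\le k\le k_2$, this slab has width at least $c/\log^4N$, whereas $h_{1,k}$ and $r_{1,k}$ are polynomially small in $N$. The other regions have near-optimal cells at only boundedly many levels. Hence
$$M_k(f)w_k\le Cu_k\qquad(0\le k\le k_2). \tag{6}$$

*The alternatives.* For $k_1\le k\le k_2$, consider the disjoint slabs $\Sigma_k=\{2^{k_1-k-1}<\xi<2^{k_1-k}\}$. We have $f\le\delta_k$ on $\Sigma_k$. This slab contains at least $1+cu_k/w_k$ disjoint sets $V$ as in Lemma A.4, and $u_k/w_k\ge N^c$.

Take an integer $1\le t\le(\log N)^{3/4}$ and put $K=k+t$. By (3) and (6), each corresponding alternative $g$ satisfies
$$H_K(g)\le C\sum_{l<k}(K-l+1)u_l+C4^tw_k\le C_4tu_k. \tag{7}$$
The last step uses $4^t=N^{o(1)}$.

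*Counting levels.* Let $y_k=N/(C_4\lambda u_k)$. Then $y_{k_1}\ge\log N$ and $y_{k_2}\le1$. Consecutive terms decrease by a factor between $2$ and $2^\tau$. So at least $c\log\log N$ levels $k\in[k_1,k_2]$ satisfy
$$3\sqrt{\log N}\le y_k\le(\log N)^{3/4}.$$

At such a level, choose $t=\lfloor y_k\rfloor$. By (7), $\lambda H_K(g)\le N$. The assumed guarantee gives
$$\mathcal R_N(g)\le2^{\sqrt{\log N}-t}\delta_k\le2^{-t/2}\delta_k .$$
Inequality (4) applies to all but at most one of the sets $V$ in $\Sigma_k$. Thus
$$\mathbb E_fN(\Sigma_k)\ge ctu_k\ge cN/\lambda .$$
Summing over these disjoint slabs gives $N\ge c(N/\lambda)\log\log N$, as required. $\square$

### A.4 Scope of the Theoretical Analysis

As in the analysis of Namura and Takemori, the regions are fixed in advance. The guarantees concern Algorithms 1 and 2 and do not cover TuRBO itself. The constants may be very large in high dimension, and we make no empirical claim.

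Region-specific norm bounds $B_j\le B$ can be used in the upper bounds. Replace $\alpha_j$ by $\alpha_j(B/B_j)^{1/\nu}$ in the cell sizes. Lemma A.1(a) still holds, and $B_j$ replaces $B$ in $n_j$ and $\epsilon_j$.

The lower bounds concern the class of tuples $\mathcal F(B)$, which imposes no agreement where regions overlap. The alternatives in Theorem 3(b) are smooth and supported inside a single cube. That bound therefore also holds for smooth functions on $\Omega$ when the cubes have disjoint interiors.

Finally, Theorem 4 requires a constant factor of slack in the norm bound and leaves the additive terms $N_0$ and $w_K$. Both are negligible as $K\to\infty$ whenever $M_K(f)\to\infty$, since $H_K\ge M_Kw_K$. When $M_K(f)$ stays bounded, Theorem 1 with the default weights gives regret $O(R/\sqrt N)$. We do not claim that this rate is optimal for every such objective.
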